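# How often must precision be lowered in the minimization of intrinsically inexact functions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact Restoration methods may return to a cheap approximation of the objective function after using an accurate one. We determine what such precision reductions can achieve in the worst case, and how many are needed. The setting is unconstrained minimization, in arbitrary dimension, by deterministic algorithms that use values and gradients. The approximations have known uniform error bounds and Lipschitz-continuous derivatives of orders $1$ and $p$.

For each relevant precision we construct an example that forces a choice. An algorithm must either use that precision as often, up to a constant, as if nothing cheaper existed, or abandon it polynomially many times. Together with a multirate algorithm, this gives the optimal cost of finding an $\varepsilon$-stationary point with at most $R$ reductions, for every $R$, when an evaluation with error $y$ costs $y^{-\gamma}$. The bounds match up to constants, except for at most two values of $\gamma$, where they match up to logarithms.

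For $p=1$, reductions do not improve the order of the cost. For $p=2$, $\gamma\ne1/6$, and unit initial gap, $O(\varepsilon^{-3/2})$ reductions do not improve it either, whereas sufficiently many lower it from $\varepsilon^{-7/4-3\gamma/2}$ to $\max\{\varepsilon^{-7/4},\varepsilon^{-3(1+\gamma)/2}\}$.

**Key words:** Inexact Restoration, variable precision, worst-case evaluation complexity, lower bounds.

**2020 Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60.

## 1 Introduction

The complexity of finding a point with gradient norm at most $\varepsilon$ is well understood when evaluations are exact. With Lipschitz-continuous $p$-th derivatives, and access to them, it is of order $\varepsilon^{-(p+1)/p}$ [5, 8]. Suppose instead that the gradient is also Lipschitz-continuous and that only values and gradients are available. Then $O(\varepsilon^{-7/4})$ evaluations suffice for $p=2$ [13], and $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ suffice for $p\ge3$ [7, 17]. Zhou [19], improving on [9], proved these exponents optimal for deterministic methods. A randomized lower bound for $p=2$ appears in [18].

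Birgin, Krejić, and Martínez [6] studied objectives that are accessible only through approximations $f(x,y)$ with inaccuracy $h(y)$. Their Inexact Restoration (IR) method reaches $h(y)\le\varepsilon_{feas}$ and $\|\nabla_xf(x,y)\|\le\varepsilon_{opt}$ in $O(\varepsilon_{feas}^{-1}+\varepsilon_{opt}^{-2})$ iterations with quadratic regularization. They contrast it with the "obvious algorithm", which fixes an accurate $y$ and then minimizes. A feature that they emphasize, shared by [4], is that precision may be lowered during the run. Their bounds count all evaluations alike, so they do not tell whether this freedom is worth anything. Other studies that attach a price to precision include [2], where precision only increases, and [15]. Both concern convex problems. We know of no earlier lower bound on the number of precision reductions.

We take $h(y)=y\in[0,1]$, write $f_y=f(\cdot,y):\mathbb R^n\to\mathbb R$, and fix an integer $p\ge1$. The true objective is $f_0$. An *instance* is a family that satisfies the following assumptions.

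**Assumption A1** *Every $f_y$ is $p$ times continuously differentiable, and $\nabla f_y$ and $\nabla^pf_y$ are Lipschitz-continuous with constant $1$.*

**Assumption A2** *For all $x$ and $y$, $|f_y(x)-f_0(x)|\le y$. Moreover, $f_0(0)-\inf f_0\le\Delta$.*

For $p\ge2$, other Lipschitz constants reduce to these by scaling. Assumption A2 implies the restoration condition [6, (4)] with $\beta=2$.

An evaluation at $(x,y)$, $y>0$, returns $f_y(x)$ and $\nabla f_y(x)$. An *algorithm* is deterministic, knows $p$, $\Delta$, and $\varepsilon$, and returns $x$ with $\|\nabla f_0(x)\|\le\varepsilon$ on every instance. Its number of evaluations must have some bound, however large, that is independent of the instance and of $n$. Consecutive evaluations with parameters $y'<y''$ form a *reduction*, which *crosses* $y$ if $y'\le y<y''$.

Define $q=\min\{p,3\}$, $\mu=\varepsilon^{(q-1)/q}$, $y_*=\varepsilon^{(p+1)/p}$, and

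$$\ell(y)=y^{(p-1)/(p+1)},\qquad N(y)=\Delta\varepsilon^{-2}\min\{\ell(y),\sqrt{\mu\,\ell(y)}\}. \tag{1}$$

For $p=1,2,3$ and $y\ge y_*$, the ratio $N(y)/\Delta$ equals $\varepsilon^{-2}$, $y^{1/6}\varepsilon^{-7/4}$, and $y^{1/4}\varepsilon^{-5/3}$, respectively. For every $p$, $N(y_*)=\Delta\varepsilon^{-(p+1)/p}$. The following assumption is in force throughout, with a sufficiently large constant $C_*$ that depends only on $p$.

**Assumption A3** *$C_*y_*\le\min\{1,\Delta\}$.*

Our main result is an alternative that holds at every level $y\in[C_*y_*,1]$. On some instance, an algorithm either makes $\Omega(N(1))$ evaluations with parameter at most $y$, or crosses $y$ at least $\Omega(N(y))$ times. The first number is the complexity of the problem with exact evaluations. Thus accurate evaluations can be saved only by alternating them frequently with cheap ones. We also give an algorithm that makes this saving. When all approximations are exact and $p\ge3$, it needs $O(\Delta\varepsilon^{-5/3})$ evaluations, without the logarithm of [7, 17].

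Several ingredients are borrowed. The resisting rotation and the scalar potential come from [8, 9], the stiff quadratic blocks between nonconvex variables from [19], and the cutoff on tail norms from [3]. The algorithm combines ideas from multilevel optimization [10, 14], gradient sliding [11, 12], multiple time stepping [16], averaged momentum methods [13], third-order descent [7], and increasing regularization [1].

The lower bound is proved in Section 2 and the algorithm is analyzed in Section 3. Section 4 combines them to obtain the optimal cost with a given number of reductions. Section 5 contains final remarks.

**Notation.** Norms are Euclidean or the induced operator norms. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ and, in Section 4, on $\gamma$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Lower bound

The example is a chain of variables that an algorithm discovers one at a time. Most couplings in the chain are stiff, and every approximation displays them. A few are weak enough to be erased from the cheap approximations.

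Fix an odd $C^\infty$ function $\psi$ with $\psi(s)=s$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi$ constant on $[2,\infty)$. Let $\Psi(s)=\int_0^s\psi$. For $b\ge1$, define as in [9]

$$W(u)=100\int_1^u\frac{s^2(s-1)}{1+(s/b)^2}\,ds.$$

Then $W\ge0$, $W(0)\le9$, and $W'(0)=0$. The functions $s^2/(1+s^2)$ and $s^3/(1+s^2)$ have bounded derivatives of every positive order. Hence

$$|W^{(j+1)}|\le Cb^{3-j},\qquad 1\le j\le p. \tag{2}$$

A *chain* has nodes $1,\dots,M$ with weights $a_i>0$. Edge $i$ joins nodes $i-1$ and $i$ and has conductance $\kappa_i>0$. The chain is a concatenation of *cells* $t=1,\dots,T$. A cell contains consecutive nodes and their incoming edges. It has a *scale* $s_t$, and its last node $i_t$ is called its *gate*. There are two types of cells.

- $\mathsf B(s)$, with $s\ge1$, has scale $s$. It consists of one edge of conductance $s$ and a gate of weight $s$.
- $\mathsf A(k,m)$ has scale $1$. It consists of $k$ groups of nodes followed by a gate of weight $1$. Each group has two nodes of weight $k^{-1/2}$ followed by $m$ nodes of weight $(km)^{-1/2}$. The *weak* edge between the first two nodes of a group has conductance $k$. All other edges have conductance $3km$.

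For both types, summing over the cell gives

$$\sum a_i^2\le4s_t^2,\qquad \tau_t:=\sum\kappa_i^{-1}\in[1/s_t,\,2/s_t]. \tag{3}$$

We require that the first cell be $\mathsf B(1)$ and that $s_{t+1}/s_t\in[1/2,2]$. Some edges $i\ge2$ with $a_{i-1}=a_i$ are *marked*. We fix $\rho$ such that $\rho>16s_t$ for every cell that contains a marked edge.

For $\xi\in\mathbb R^M$, put $u_i=\xi_i/a_i$ and $u_0=1$, and define

$$F(\xi)=\sum_{i\text{ unmarked}}\frac{\kappa_i}2(u_i-u_{i-1})^2+\sum_{i\text{ marked}}\frac{\kappa_i\rho^2}{a_i^2}\Psi\Big(\frac{\xi_i-\xi_{i-1}}\rho\Big)+\sum_ts_tW(u_{i_t}).$$

Clearly $F\ge0$ and $F(0)\le10\sum s_t$. Lemma 2.1 shows that a small gradient requires reaching the end of the chain.

**Lemma 2.1** *If $\xi_M=0$, then $\|\nabla F(\xi)\|>1/100$.*

*Proof:* Suppose that $\|\nabla F(\xi)\|\le\delta:=1/100$. Let the *current* $I_i$ be the derivative of the term of edge $i$ with respect to $u_i$, and let $I_{M+1}=0$. The number $I_i/\kappa_i$ has the sign of $u_i-u_{i-1}$ and no larger modulus. We have $\partial F/\partial u_i=I_i-I_{i+1}$, with the additional term $s_tW'(u_i)$ at a gate.

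By (3) and the Cauchy–Schwarz inequality, the sum of $|\partial F/\partial u_i|$ over cell $t$ is at most $2s_t\delta$. So any two currents in that cell differ by at most $2s_t\delta$. Write $v_t=u_{i_t}$, $v_0=1$, $J_t=I_{i_t}$, and $J_{T+1}=0$. Then

$$|J_t-J_{t+1}+s_tW'(v_t)|\le6s_t\delta. \tag{4}$$

Since $v_T=0$, the minimum of the $v_t$ is attained at some $t\ge1$. Cell $t$ then contains a nonpositive current, and cell $t+1$, if present, contains a nonnegative one. Hence $J_t-J_{t+1}\le6s_t\delta$, and (4) gives $W'(v_t)\ge-12\delta$. But $W'\le-100/257$ on $(-\infty,-1/16]$. The same argument applies to a maximum above $2$, where $W'\ge80$. Therefore $-1/16\le v_t\le2$ for all $t$.

If all currents of cell $t$ exceeded $3s_t$ in modulus, they would have the same sign. This would give $|v_t-v_{t-1}|>3s_t\tau_t\ge3$, which is impossible. Thus $|I_i|\le4s_t$ throughout the cell. On a marked edge, (3) gives

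$$|\psi((\xi_i-\xi_{i-1})/\rho)|=\frac{|I_i|a_i}{\kappa_i\rho}\le\frac{16s_t}\rho<1.$$

So $I_i=\kappa_i(u_i-u_{i-1})$ on every edge, and $|J_t-(v_t-v_{t-1})/\tau_t|\le2s_t\delta$. Substituting in (4) yields

$$|\alpha_t(v_t-v_{t-1})+\alpha_t'(v_t-v_{t+1})+W'(v_t)|\le12\delta, \tag{5}$$

where $\alpha_t\in[1/2,1]$ and $\alpha_t'\in[0,2]$. The second term is absent for $t=T$.

Take the first $t$ with $v_t<3/4$. The expression inside the modulus in (5) is at most

$$\tfrac12\big(v_t-\tfrac34\big)+2\big(|v_t|+\tfrac1{16}\big)-\tfrac{25}2v_t^2\le-\tfrac18<-12\delta,$$

a contradiction. $\square$

Now fix $y\in[C_*y_*,1]$ and put

$$\ell=\ell(y),\quad r=y^{1/(p+1)},\quad\lambda=c_1\mu,\quad\sigma=100\varepsilon/\lambda,\quad\rho=r/\sigma.$$

The small constant $c_1$ will be fixed in Lemma 2.2, and $C_*$ is chosen after it. Take $b=1$ if $p\le2$ and $b=1/\sigma$ if $p\ge3$. Since $\min\{\mu,\ell\}\ge\varepsilon^{(p-1)/p}$, we have

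$$r\min\{\mu,\ell\}\ge C_*^{1/(p+1)}\varepsilon,\qquad\Delta\min\{\mu,\ell\}\ge C_*\varepsilon^2. \tag{6}$$

After the first cell, the chain repeats the following pattern as many times as the inequality $10\lambda\sigma^2\sum s_t\le\Delta$ permits.

*Case $\ell\ge\mu$.* The pattern is one cell $\mathsf A(k,m)$, with $k=\lfloor\sqrt{\ell/\mu}\rfloor$ and $m=\lfloor\ell^{-1/2}\rfloor$. Its weak edges are marked. Put $S=m$.

*Case $\ell<\mu$.* Let $K$ be the least power of two with $K\ge\mu/\ell$, and let $k=1$ and $m=\lfloor\mu^{-1/2}\rfloor$. The pattern is

$$\mathsf B(2),\mathsf B(4),\dots,\mathsf B(K),\mathsf B(K),\dots,\mathsf B(4),\mathsf B(2),$$

followed by $K$ cells $\mathsf A(1,m)$. Only the edge of the second $\mathsf B(K)$ is marked. The scales of the pattern add up to at most $5K$. Put $S=Km$.

By (6), for large $C_*$ the requirement on $\rho$ holds and at least one pattern fits. In particular, $\sigma\le r\le1$ and $b\ge1$. In both cases $km\le\mu^{-1/2}$, and all marked edges have the same value $\omega=\kappa_i/a_i^2\le\ell/\mu$. Each marked edge is followed by at least $S$ unmarked ones.

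The number of patterns is of order $\Delta\mu\varepsilon^{-2}$ in the first case and $\Delta\ell\varepsilon^{-2}$ in the second. Hence the number $P$ of marked edges satisfies

$$P\ge cN(y),\qquad PS\ge cN(1). \tag{7}$$

Fix a $C^\infty$ function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. With $z_{\ge i}=(z_i,\dots,z_M)$, let

$$G(z)=\sum_{i\text{ marked}}\chi(\|z_{\ge i}\|^2)\,\psi(z_{i-1})\,z_i.$$

Given $U\in\mathbb R^{n\times M}$ with orthonormal columns, define

$$f_0(x)=\lambda\sigma^2F(U^Tx/\sigma),\qquad\tilde f(x)=f_0(x)+\lambda\omega r^2G(U^Tx/r).$$

Set $f_{y'}=f_0$ for $y'\le y$ and $f_{y'}=\tilde f$ for $y'>y$. The next lemma verifies the assumptions and describes what one evaluation reveals.

**Lemma 2.2** *If $c_1$ is small enough, this family satisfies A1 and A2. Suppose that $U^Tx$ vanishes after coordinate $j<M$. Then $\nabla f_0(x)$ and $\nabla\tilde f(x)$ lie in the span of the first $j+1$ columns of $U$. If edge $j+1$ is marked, $\nabla\tilde f(x)$ lies in the span of the first $j$ columns.*

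*Proof:* The bound on the initial gap holds by construction. We bound the derivatives of orders $2$ and $p+1$ of each group of terms.

The unmarked edges form a quadratic with Hessian norm at most $C\lambda(km)^2\le Cc_1$. By (2), the gate terms have derivatives of order $j+1$ bounded by $C\lambda\sigma^{1-j}b^{3-j}$. Since $\lambda\sigma^{1-q}\le c_1^q$, this is at most $Cc_1$ for $j=1$ and $j=p$.

With $z=U^Tx$, a marked edge contributes $\lambda\omega r^2\Psi((z_i-z_{i-1})/r)$. The sum of these terms has derivatives of order $j+1$ bounded by

$$C\lambda\omega r^{1-j}\le Cc_1r^{p-j}\le Cc_1,\qquad1\le j\le p. \tag{8}$$

Next, $G$ and its derivatives up to order $p+1$ are bounded by $C$. Indeed, near a given $z$, only the terms with $\|z_{\ge i}\|\le1$ can be nonzero. Differentiate along a unit vector. For those $i$, the factor $\chi$ and its derivatives are uniformly bounded. The sequences $(\psi(z_{i-1}))_i$ and $(z_i)_i$, and their derivatives, have bounded Euclidean norms. The Leibniz rule and the Cauchy–Schwarz inequality give the claim.

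So (8) also bounds the derivatives of $\tilde f-f_0$, and $|\tilde f-f_0|\le Cc_1r^{p+1}=Cc_1y$. A small $c_1$ gives A1 and A2.

Suppose now that $z$ vanishes after coordinate $j$. Because $W'(0)=0$, the only terms with a nonzero derivative in a later coordinate are those of edge $j+1$, and they affect only coordinate $j+1$ among the later ones. If this edge is marked, it contributes $-\lambda\omega r\psi(z_j/r)$, which the corresponding term of $G$ cancels. $\square$

We can now prove the alternative announced in the Introduction.

**Theorem 2.1** *Let $C_*y_*\le y\le1$. For every algorithm there is an instance on which at least one of the following holds:*

1. *The algorithm makes at least $cN(1)$ evaluations with parameter at most $y$.*
2. *The algorithm crosses $y$ at least $cN(y)$ times.*

*In either case, it makes at least $cN(y)$ evaluations with parameter at most $y$.*

*Proof:* Take $n$ larger than $M+1$ plus the bound on the number of evaluations. We choose the columns of $U$ during the run. Let $j$ be the number already chosen, initially zero. Each new column is taken orthogonal to the earlier columns and to all points submitted so far, including the present one.

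Suppose that $j<M$ when an evaluation is requested. If its parameter exceeds $y$ and edge $j+1$ is marked, choose no column. Otherwise, choose column $j+1$. By Lemma 2.2, the answer is determined by the columns chosen so far, and it agrees with every later completion of $U$.

If the algorithm stopped with $j<M$, we could choose the remaining columns orthogonal to its output as well. Lemma 2.1 would give $\|\nabla f_0\|>\lambda\sigma/100=\varepsilon$ at the output. Therefore $j$ reaches $M$.

The evaluation that passes a marked edge has parameter at most $y$. The next $S$ evaluations pass unmarked edges. Either all of them have parameter at most $y$, or a crossing occurs within this group of $S+1$ evaluations. The $P$ groups are disjoint. Hence there are at least $PS/2$ evaluations with parameter at most $y$, or at least $P/2$ crossings, and (7) applies.

The last assertion holds because $N(1)\ge N(y)$ and every crossing starts with an evaluation whose parameter is at most $y$. $\square$

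## 3 Algorithms

The first lemma, an inequality of Landau–Kolmogorov type, explains why cheap approximations can help. When $p\ge2$, closeness of values forces closeness of Hessians.

**Lemma 3.1** *For $1\le i\le p$, we have $\|\nabla^if_y-\nabla^if_0\|\le Cy^{1-i/(p+1)}$ everywhere. If $p\ge2$, then $\nabla^2f_y$ and $\nabla^qf_y$ are Lipschitz-continuous with constant $C$.*

*Proof:* Restrict $f_y-f_0$ to a line. Its Taylor polynomial of degree $p$ is bounded by $Cy$ on an interval of radius $y^{1/(p+1)}$. Equivalence of norms on polynomials bounds the coefficients, which proves the first claim.

For the second, apply the same argument on an interval of radius $1$ to the second derivative of $f_y$ along a line, which is bounded by $1$. This bounds the derivatives of orders $3,\dots,p$ by $C$. $\square$

In particular, our stopping requirement agrees, up to a constant factor in $\varepsilon$, with that of [6] when $\varepsilon_{feas}\le cy_*$. In the rest of this section, $p\ge2$.

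### 3.1 The quadratic subproblem

Let $Q(z)=g^Tz+\frac12z^TAz$, where $A=\sum_jE_j$ is a finite sum of symmetric matrices with $\|E_j\|\le L_j$ and $L_j>0$. No definiteness is assumed. Algorithm 3.1 is a momentum method in which each $E_j$ is applied at its own rate.

**Algorithm 3.1.** Let $\nu>0$ and powers of two $n_j\ge1$ with $\sum_jL_j/n_j^2\le\nu$ be given. Define $K=\max n_j$, $\tau_j=K/n_j$, $\beta_j=L_j\tau_j$, and $m_j=\beta_j\tau_j$. Set $z_0=0$, $u_j\leftarrow0$ for all $j$, and $t\leftarrow0$.

**Step 1.** For each $j$, let $t_j$ be the largest multiple of $\tau_j$ not exceeding $t$, and put $\hat z_{j,t}=z_{t_j}+(t-t_j+\frac12)u_j$. Compute $v_t$ from

$$g+\nu Kv_t+\sum_j\big[\beta_j(v_t-u_j)+E_j\hat z_{j,t}\big]=0. \tag{9}$$

Set $z_{t+1}=z_t+v_t$ and $\bar z_t=z_t+v_t/2$.

**Step 2.** Write $\pi_{j,t}=\beta_j(v_t-u_j)-E_j(\bar z_t-\hat z_{j,t})$. For each $j$ such that $\tau_j$ divides $t+1$, update

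$$u_j\leftarrow u_j+m_j^{-1}\sum_{t'=t_j}^t\pi_{j,t'}.$$

Set $t\leftarrow t+1$. If $t<K$, go to Step 1.

**Step 3.** Return $s=K^{-1}\sum_t\bar z_t$, a minimizer $d$ of $Q$ on the union of the segments $[0,z_K]$ and $[0,s]$, and $D=-Q(d)$.

Each period of length $\tau_j$ requires three products with $E_j$: two at its start and one at its end. Step 3 requires two more. The total is $3n_j+2$.

Lemma 3.2 says that the residual at $s$ is small unless $d$ gives a large decrease. Its constants do not depend on the number of matrices.

**Lemma 3.2** *Algorithm 3.1 returns $D\ge0$, $d$, and $s$ such that*

$$\nu\|d\|^2\le D,\quad\nu\|s\|^2\le D,\quad\|g+As\|\le3\sqrt{\nu D},\quad d^TAd\le2D,\quad s^TAs\le8D. \tag{10}$$

*Proof:* Fix $j$ and one of its periods, and let the sums below run over that period. Put $\zeta_t=v_t-u_j$. Then $\bar z_t-\hat z_{j,t}=\zeta_{t_j}+\dots+\zeta_{t-1}+\zeta_t/2$, so

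$$\sum\|\pi_{j,t}-\beta_j\zeta_t\|^2\le L_j^2\tau_j^2\sum\|\zeta_t\|^2=\beta_j^2\sum\|\zeta_t\|^2.$$

Expanding gives $\sum\|\pi_{j,t}\|^2\le2\beta_j\sum\pi_{j,t}^T\zeta_t$. Let $\Pi=\sum\pi_{j,t}$ and let $u_j^+$ be the updated vector. By the Cauchy–Schwarz inequality,

$$\sum\pi_{j,t}^Tv_t\ge\Pi^Tu_j+\frac{\|\Pi\|^2}{2m_j}=\frac{m_j}2\big(\|u_j^+\|^2-\|u_j\|^2\big). \tag{11}$$

Equation (9) can be written as

$$g+A\bar z_t+\nu Kv_t+\sum_j\pi_{j,t}=0. \tag{12}$$

Multiply (12) by $v_t$, sum over $t$, and use (11) and $Q(z_{t+1})-Q(z_t)=(g+A\bar z_t)^Tv_t$. With the final values of the $u_j$,

$$\nu K\sum_t\|v_t\|^2+\sum_j\frac{m_j}2\|u_j\|^2\le-Q(z_K)\le D.$$

Hence $\nu\|z_t\|^2\le D$ for all $t$, which gives the first two bounds.

Summing (12) itself gives $K(g+As)=-\nu Kz_K-\sum m_ju_j$. Since $\sum m_j\le\nu K^2$, we obtain $\|g+As\|\le(1+\sqrt2)\sqrt{\nu D}$.

The choice of $d$ implies $g^Td+d^TAd\le0$, so $d^TAd\le2D$. Finally, $s^TAs=2s^T(g+As)-2Q(s)\le8D$. $\square$

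We apply Algorithm 3.1 to differences of Hessians. Fix a coarsest parameter $\bar y\in(0,1]$, and let $\eta_j=2^{-j}\bar y$ and $\phi_j=f_{\eta_j}$. Define $y_\mu$ by $\ell(y_\mu)=\mu$, and put

$$\delta_j=\min_{y\in\{\bar y,\,y_\mu,\,y_*\}}|\log_2(\eta_j/y)|,\qquad w_j=\frac1{10(1+\delta_j)^2}.$$

Then $\sum_{j\ge0}w_j\le1$ and $w_{j+1}\ge w_j/4$.

Products with $H=\nabla^2\phi_j(x)$ are replaced by differences of gradients, as follows. Orthonormalize the requested vectors as they arrive, obtaining $e_1,e_2,\dots$. For each new $e_i$, compute $a_i=(\nabla\phi_j(x+he_i)-\nabla\phi_j(x))/h$. Then overwrite its components along $e_l$, $l<i$, so that $a_i^Te_l=a_l^Te_i$. Answer the requests by linearity.

Let $V$ and $Z$ have columns $e_i$ and $a_i-He_i$. The matrix $V^TZ$ is symmetric, so all answers are exact products with the symmetric matrix

$$H_j=H+ZV^T+VZ^T-V(V^TZ)V^T.$$

After $k$ products, $\|H_j-H\|\le Ckh$. We choose $h$ so that this error is at most $\ell(\eta_j)$. By Lemma 3.1, there is a constant $C_0\ge1$ such that $C_0\ell(\eta_j)$ bounds both $\|H_j-\nabla^2f_0(x)\|$ and $\sup\|\nabla^2\phi_j-\nabla^2f_0\|$.

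Let $\theta>0$ be a small constant, to be fixed in Lemma 3.3. For $\mu\le\nu\le4$, let $j(\nu)$ be the least $j\ge0$ with $C_0\ell(\eta_j)\le\theta\nu$. To *apply Algorithm 3.1 at $x$* means to use

$$E_0=H_0,\quad L_0=2,\qquad E_j=H_j-H_{j-1},\quad L_j=3C_0\ell(\eta_j)\quad(1\le j\le j(\nu)),$$

where $n_j\ge1$ is the least power of two with $n_j^2\ge L_j/(w_j\nu)$. Then $A=H_{j(\nu)}$ and $\|A-\nabla^2f_0(x)\|\le\theta\nu$.

### 3.2 The optimization phase

In this section and the next, put $\sigma=\varepsilon/\mu$, so that $\sigma^{q-1}=\mu$. Put also $\Gamma=\theta^2\varepsilon\sigma$ and $\bar D=\theta^2\Gamma$. Algorithm 3.2 either decreases $f_0$ or solves the problem. When $q=3$, it corrects the nonlinear error of its first step using progressively cheaper approximations.

**Algorithm 3.2.** Let $x_0$ and $g_0$ with $\|g_0-\nabla f_0(x_0)\|\le\theta^3\varepsilon$ be given. Set $s_{-1}=0$, $D_{-1}=0$, and $i\leftarrow0$.

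**Step 1.** Put $\nu_i=4^i\mu$ and $\phi=\phi_{j(\nu_i)}$. Apply Algorithm 3.1 at $x_i$ with $g=g_i$ and $\nu=\nu_i$. Denote its matrix, quadratic, and output by $A_i$, $Q_i$, and $(d_i,s_i,D_i)$. Define

$$\varphi_i(z)=\phi(x_i+z)-\phi(x_i)+(g_i-\nabla\phi(x_i))^Tz.$$

**Step 2.** If $i=0$ and $D_0>\bar D$, let $z=\pm d_0\sqrt{\bar D/D_0}$, with the sign chosen so that $g_0^Tz\le0$. Return $x_0+z'$ as a *descent point*, where $z'$ minimizes $\varphi_0$ on $\{-z,z/2\}$.

**Step 3.** If $q=3$, define

$$b_1=s_{i-1}\sqrt{\Gamma/D_{i-1}},\qquad b_2=d_i\sqrt{\Gamma/D_i},\qquad b_3=s_i\sqrt{\Gamma/D_i},$$

taking a vector to be zero if its denominator is zero. Evaluate $\varphi_i$ at the points $z=\sum\alpha_lb_l$ with $\alpha\in\{0,\pm\frac12,\pm1\}^3$. If $\varphi_i(z)\le-\Gamma/8$ at one of them, return $x_i+z$ as a *descent point*.

**Step 4.** Set $x_{i+1}=x_i+s_i$. If $q=2$ or $\nu_i\ge1$, return $x_{i+1}$ as a *final point*. Otherwise, set

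$$g_{i+1}=\nabla\phi(x_{i+1})-\nabla\phi(x_i)-A_is_i,$$

update $i\leftarrow i+1$, and go to Step 1.

Lemma 3.3 justifies the names of the two kinds of output.

**Lemma 3.3** *If $\theta$ is small enough, depending only on $p$, a descent point $x^+$ satisfies $\|x^+-x_0\|\le\sigma$ and $f_0(x^+)\le f_0(x_0)-\bar D/4$. A final point satisfies $\|\nabla f_0(x^+)\|\le\varepsilon$.*

*Proof:* In this proof, $C$ is independent of $\theta$. Let $T_i=\nabla^3f_0(x_i)$ if $q=3$, and $T_i=0$ if $q=2$. For $\|z\|\le4\theta\sigma$, the choice of $j(\nu_i)$ and Taylor's theorem give

$$|f_0(x_i+z)-f_0(x_i)-\varphi_i(z)|\le\|\nabla f_0(x_i)-g_i\|\,\|z\|+\theta\nu_i\|z\|^2, \tag{13}$$

$$|\varphi_i(z)-Q_i(z)-\tfrac16T_i[z,z,z]|\le C\theta\nu_i\|z\|^2. \tag{14}$$

*Return at Step 2.* Here $\|z\|\le\sqrt{\bar D/\mu}=\theta^2\sigma$ and $Q_0(z)\le(\bar D/D_0)Q_0(d_0)=-\bar D$. The cubic terms cancel in the following combination:

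$$\tfrac13\varphi_0(-z)+\tfrac83\varphi_0(z/2)\le Q_0(z)+C\theta\bar D.$$

So $\varphi_0(z')\le-(1-C\theta)\bar D/3$. The error in (13) is at most $2\theta\bar D$, which proves the claim.

*Case $q=2$, $D_0\le\bar D$.* By (10), $\|s_0\|\le\theta^2\sigma$ and

$$\|\nabla f_0(x_1)\|\le\theta^3\varepsilon+3\theta^2\varepsilon+\theta\mu\|s_0\|+C\|s_0\|^2\le\varepsilon.$$

*Case $q=3$, $D_0\le\bar D$.* We show by induction that, whenever Step 4 is reached,

$$D_i\le16^{-i}\bar D,\qquad|T_i[s_i,s_i,s_i]|\le D_i,\qquad Q_i(s_i)\le4D_i. \tag{15}$$

Assume that (15) holds for all earlier indices. For each such index $l$, we have $\|s_l\|\le8^{-l}\theta^2\sigma$ and $\sqrt{\nu_lD_l}\le2^{-l}\theta^2\varepsilon$. By the definition of $g_{l+1}$, the vector $\nabla f_0(x_l)-g_l$ changes in one step by at most

$$\|g_l+A_ls_l\|+\theta\nu_l\|s_l\|\le4\sqrt{\nu_lD_l}.$$

Summing these changes, and then applying (13)–(15) to the steps $s_l$, we obtain

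$$\|\nabla f_0(x_i)-g_i\|\le9\theta^2\varepsilon,\qquad f_0(x_i)\le f_0(x_0)+C\bar D. \tag{16}$$

If $i\ge1$, Taylor's theorem, (10), and (15) also give

$$\|g_i-\tfrac12T_i[s_{i-1},s_{i-1}]\|\le C\theta\nu_{i-1}\|s_{i-1}\|,\qquad s_{i-1}^TA_is_{i-1}\le10D_{i-1}. \tag{17}$$

The second inequality holds because its left side differs from $s_{i-1}^TA_{i-1}s_{i-1}+T_{i-1}[s_{i-1},s_{i-1},s_{i-1}]$ by at most $C\theta D_{i-1}$.

Every point tested at Step 3 satisfies $\|z\|\le4\sqrt{\Gamma/\nu_i}\le4\theta\sigma$. If the test succeeds, (13) and (16) give

$$f_0(x_i+z)\le f_0(x_0)-\Gamma/8+C\theta\Gamma\le f_0(x_0)-\bar D/4.$$

Moreover, $\|x_i+z-x_0\|\le C\theta\sigma\le\sigma$.

Suppose that the test fails. Regard $Q_i(z)+\frac16T_i[z,z,z]$ as a cubic polynomial in $\alpha$. By (14), it is at least $-\Gamma/4$ on the grid. By symmetry, its sum over the grid is a fixed positive multiple of $\sum_lb_l^TA_ib_l$, which is at most $20\Gamma$ by (10) and (17). Hence all its grid values have modulus at most $C\Gamma$. The grid determines a cubic, so all its coefficients have modulus at most $C\Gamma$.

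Adding the values at $\pm b_l$ also gives $b_l^TA_ib_l\ge-\Gamma/2$. Undoing the normalizations, we get $d_i^TA_id_i\ge-D_i/2$, $s_i^TA_is_i\ge-D_i/2$, and

$$|T_i[s_{i-1},s_{i-1},d_i]|\le CD_{i-1}\sqrt{D_i/\Gamma},\qquad|T_i[s_i,s_i,s_i]|\le CD_i\sqrt{D_i/\Gamma}. \tag{18}$$

For $i\ge1$, combine (17), (18), and $D_{i-1}\le\theta^2\Gamma$ to obtain

$$D_i=-g_i^Td_i-\tfrac12d_i^TA_id_i\le C\theta\sqrt{D_{i-1}D_i}+D_i/4.$$

Thus $D_i\le D_{i-1}/16$. This proves the first inequality in (15), which holds for $i=0$ by hypothesis. The second follows from (18). The third follows from $Q_i(s_i)=s_i^T(g_i+A_is_i)-\frac12s_i^TA_is_i$.

Finally, if $\nu_i\ge1$, then $\|s_i\|\le\sqrt{\nu_iD_i}$. Therefore

$$\|\nabla f_0(x_{i+1})\|\le9\theta^2\varepsilon+\|g_i+A_is_i\|+C\|s_i\|\le C\theta^2\varepsilon\le\varepsilon.\qquad\square$$

### 3.3 Main algorithm

From now on, $\theta$ is fixed. Let $j_0=j(\mu)$. Let $J$ be the least $j\ge j_0$ for which the bound of Lemma 3.1 guarantees $\|\nabla\phi_j-\nabla f_0\|\le\theta^3\varepsilon/2$. The main algorithm restores each level beyond $j_0$ only when the iterate has moved far enough.

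**Algorithm 3.3.** Set $x\leftarrow0$.

**Step 1.** *Restoration phase*

Consider each $j$ with $j_0<j\le J$. If this is the first iteration, or if $L_j\|x-\hat x_j\|>w_j\theta^3\varepsilon/2$, set $\hat x_j\leftarrow x$ and evaluate $\nabla\phi_j$ and $\nabla\phi_{j-1}$ there. Then put

$$g=\nabla\phi_{j_0}(x)+\sum_{j_0<j\le J}\nabla(\phi_j-\phi_{j-1})(\hat x_j).$$

**Step 2.** *Optimization phase*

Run Algorithm 3.2 from $(x,g)$. If it returns a final point, stop with that point. Otherwise, replace $x$ by the descent point and go to Step 1.

Theorem 3.1 counts the evaluations at each level and the reductions.

**Theorem 3.1** *Let $p\ge2$ and $\bar y\in(0,1]$. Algorithm 3.3 returns $x$ with $\|\nabla f_0(x)\|\le\varepsilon$. Moreover:*

1. *It uses only the parameters $\eta_0,\dots,\eta_J$. If $J\ge1$, then $\eta_J\asymp y_*$. In particular, $J=0$ when $\bar y\le cy_*$.*
2. *It makes at most $CN(1)$ evaluations with parameter $\eta_0$, and at most $C(1+\delta_j)^2N(\eta_j)$ with parameter $\eta_j$, $j\ge1$.*
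3. *It makes at most $CN(\bar y)$ reductions, and none if $J=0$.*

*Proof:* The gradient of $\phi_j-\phi_{j-1}$ is Lipschitz-continuous with constant $L_j$. So $\|g-\nabla\phi_J(x)\|\le\theta^3\varepsilon/2$, and Lemma 3.3 applies. There are at most $1+4\Delta/\bar D\le C\Delta\mu\varepsilon^{-2}$ iterations, and the path of the iterates has length at most $C\Delta/\varepsilon$.

Item 1 follows from the minimality of $j_0$ and $J$, together with $\mu\ge\ell(y_*)$.

Consider one call to Algorithm 3.2. Stage $i$ uses a level $j\ge1$ only if $\ell(\eta_j)\ge c\nu_i$. It then makes at most $C(n_j+n_{j+1})\le C\sqrt{\ell(\eta_j)/(w_j\nu_i)}$ evaluations at that level, including those of Steps 2–4. At level $0$ it makes at most $C\nu_i^{-1/2}$ evaluations.

These bounds decrease geometrically in $i$. Summing over stages and iterations gives $CN(1)$ evaluations at level $0$. At a level $1\le j\le j_0$, where $\ell(\eta_j)\ge c\mu$, it gives

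$$C\Delta\varepsilon^{-2}\sqrt{\mu\ell(\eta_j)/w_j}\le CN(\eta_j)/w_j.$$

For $j_0<j\le J$, the bound on the path length shows that $\hat x_j$ is set at most $1+C\Delta\ell(\eta_j)/(w_j\varepsilon^2)$ times. This is at most $CN(\eta_j)/w_j$, because $\ell(\eta_j)\le\mu$ and $N(\eta_j)\ge cN(y_*)\ge c$. The accompanying evaluations at level $j-1$ are covered by $w_j\ge w_{j-1}/4$. This proves item 2.

Every reduction starts at a level $j\ge1$. Since $\delta_j\le j$ and $N(\eta_j)\le2^{-j/6}N(\bar y)$, item 3 follows by summing item 2. $\square$

## 4 Cost with a limited number of reductions

Suppose that an evaluation with parameter $y$ costs $y^{-\gamma}$, where $\gamma>0$. Let $\mathcal W(R)$ be the least worst-case cost among algorithms that make at most $R\ge0$ reductions on every instance. For $p\ge2$, let $y_R$ be the largest $y\in[y_*,1]$ with $N(y)\le R$, and let $y_R=y_*$ if there is none.

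**Theorem 4.1** *If $p=1$, then $\mathcal W(R)\asymp\Delta\varepsilon^{-2-2\gamma}$ for every $R$. If $p\ge2$, then, uniformly in $R$,*

$$\mathcal W(R)\asymp\max\Big\{N(1)\,y_R^{-\gamma},\ \max_{y_*\le y\le y_R}N(y)\,y^{-\gamma}\Big\}, \tag{19}$$

*with two exceptions. When $\gamma=\frac{p-1}{2(p+1)}$, and when $p\ge4$ and $\gamma=\frac{p-1}{p+1}$, the lower bound stands and the upper bound has an additional factor $\log^3(1/\varepsilon)$.*

*Proof:* Every evaluation costs at least $1$, so a finite worst-case cost bounds the number of evaluations. For $y\in[y_*,1]$, the last assertion of Theorem 2.1, at level $\min\{1,C_*y\}$, gives $\mathcal W(R)\ge cN(y)y^{-\gamma}$.

For $p=1$, take $y=y_*$. The gradient method applied to the single function $f_{cy_*}$ attains this bound, by Lemma 3.1.

Let $p\ge2$. Then $N(ty)\ge t^{1/6}N(y)$ for $t\ge1$. Apply Theorem 2.1 at level $y=\min\{1,C'y_R\}$, with $C'$ large. If $y<1$, then $N(y_R)\ge R$, and the second alternative would require more than $R$ reductions. If $y=1$, there are no crossings. Hence the first alternative holds, and $\mathcal W(R)\ge cN(1)y_R^{-\gamma}$.

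For the upper bound, use Theorem 3.1 with $\bar y=c'y_R$ and $c'$ small. If $R<N(y_*)$, then $J=0$. Otherwise, the number of reductions is at most $CN(\bar y)\le N(y_R)\le R$. The cost is at most

$$CN(1)y_R^{-\gamma}+C\sum_{j=1}^J(1+\delta_j)^2N(\eta_j)\eta_j^{-\gamma}.$$

The sequence $N(\eta_j)\eta_j^{-\gamma}$ is geometric on each side of $y_\mu$, and $\delta_j\le C$ at the ends of both pieces. For $p\le3$, we have $y_\mu=y_*$, so the piece below $y_\mu$ has a bounded number of terms. Outside the exceptional cases, each piece is therefore bounded by a constant times its largest term. In the exceptional cases, use $\sum_{j\le J}(1+\delta_j)^2\le C\log^3(1/\varepsilon)$. $\square$

The case of Lipschitz-continuous Hessians is obtained by substituting (1) in (19).

**Corollary 4.1** *Let $p=2$, $\Delta=1$, and $\gamma\ne1/6$. Then*

$$\mathcal W(R)\asymp\begin{cases}\varepsilon^{-7/4-3\gamma/2},&R\le\varepsilon^{-3/2},\\ \max\big\{\varepsilon^{-7/4}(\varepsilon^{-7/4}/R)^{6\gamma},\ \varepsilon^{-3(1+\gamma)/2}\big\},&\varepsilon^{-3/2}\le R\le\varepsilon^{-7/4},\\ \max\big\{\varepsilon^{-7/4},\ \varepsilon^{-3(1+\gamma)/2}\big\},&R\ge\varepsilon^{-7/4}.\end{cases}$$

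*To attain the order of the last line, the necessary and sufficient number of reductions is of order $\varepsilon^{-7/4}$ if $\gamma<1/6$, and of order $\varepsilon^{-3/2-1/(24\gamma)}$ if $\gamma>1/6$.*

The first line is the cost of the obvious algorithm with an optimal first-order solver. Among methods whose precision never decreases, that algorithm is therefore optimal up to a constant.

The theorem can also be compared with Algorithms 2.1–3.1 of [6]. Take $p\ge2$, $\Delta=1$, $x_0=0$, quadratic regularization, and fixed algorithmic parameters. Suppose that the matrices $H_k$ of [6] are bounded and that all free choices are made deterministically, without additional evaluations.

By [6, Theorem 3.1], each iteration then makes $O(1)$ evaluations. Theorem 2.1 with $y=1$ gives an instance that requires $\Omega(N(1))$ iterations. Iteration $k$ makes an evaluation with parameter at most $y_k$, and $\sum_ky_k=O(1)$ by [6, Theorem 2.1]. Jensen's inequality gives a cost of $\Omega(N(1)^{1+\gamma})$.

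For $p=2$ this is $\Omega(\varepsilon^{-7(1+\gamma)/4})$, which exceeds even $\mathcal W(0)$. Thus the summability of the inaccuracies, on which that analysis rests, prevents the method from realizing the available worst-case saving.

## 5 Final remarks

For the class studied here, the freedom to lower precision improves the worst-case cost by a polynomial factor exactly when $p\ge2$. The improvement requires polynomially many reductions. Cheap approximations supply curvature, and they must be corrected frequently by accurate gradients.

The lower bound concerns deterministic first-order algorithms, and its dimension grows with the number of evaluations allowed. Randomized algorithms, Hessian evaluations, and constraints are not covered. The logarithmic gap at the exceptional values of $\gamma$ remains open. Algorithm 3.3 uses known error bounds and small finite-difference steps, so it addresses smooth modelling errors and not rounding noise.
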